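\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Crep}{\hat C_{\mathrm{rep}}}
\newcommand{\Ccal}{\hat C_{\mathrm{cal}}}

\title{Finite-Sample Coverage at Optimal Width on Privatized Data\\ via an Audited Parametric Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two general methods turn a differentially private summary into a confidence set. Repro samples guarantee coverage in finite samples, but are too wide when there are nuisance parameters. The parametric bootstrap with an indirect estimator has optimal asymptotic width, but no finite-sample guarantee. Wang, Chang and Awan asked whether one method can have both properties. We construct such a method and determine the price of the guarantee. Our set has at least nominal coverage for every sample size, model and mechanism. Under stochastic equicontinuity, it has the asymptotic width of an oracle that knows the sampling distribution of the estimator. If the generating equation has smoothness $\beta$, a number of random seeds that is linear in $\beta$ and independent of $n$ makes the over-coverage $O(n^{-\beta/2})$, for arbitrarily large $\beta$. One choice of tuning parameters gives all three properties, up to a factor $n^{o(1)}$ in the last, without knowledge of $\beta$. These rates are sharp: with $R$ seeds, the minimax conservativeness of a valid test with nontrivial local power has exact order $n^{-\min(\beta,R)/2}$. In contrast, no test statistic in the repro framework does better than order $1/(R\sqrt n)$.
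\end{abstract}

\section{Introduction}

Differential privacy (DP) protects individuals by randomizing the statistics released about them (Dwork et al., 2006). An analyst who receives such a release usually had no say in the mechanism, and must account afterwards for its noise and for distortions such as clamping. The likelihood of the release is rarely tractable. However, the mechanism is public. The analyst can therefore simulate the release at any parameter value, and can hold the random seed fixed while the parameter varies.

Two general methods use this ability. The repro method of Awan and Wang (2025), building on Xie and Wang (2022), inverts a Monte Carlo test of the full parameter and projects onto the parameter of interest. Its coverage needs no regularity conditions, but the projection makes it conservative even as $n\to\infty$. Wang, Chang and Awan (2025), henceforth WCA, instead combine the parametric bootstrap (PB) with an adaptive indirect (ADI) estimator, which has the smallest asymptotic variance among smooth consistent functions of the release. Their intervals are shorter, but their coverage is asymptotic and rests on a list of technical conditions. WCA close by asking whether provable coverage and asymptotically optimal width can be obtained together.

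We show that they can, and that the guarantee costs remarkably little. A finite-sample valid set can be accurate to any prescribed order in $n$, using a number of seeds that does not grow with $n$. Each additional seed can reduce the conservativeness by a factor $\sqrt n$, and by no more.

\subsection{Our contributions}
\begin{itemize}
\item We define the \emph{audited PB set}. It has finite-sample coverage under no assumptions, and the oracle width under an equicontinuity condition (Theorem \ref{thm:main}). With the ADI estimator, this answers the question of WCA. Neither differentiability nor a surrogate model is needed (Proposition \ref{prop:adi}).
\item We prove that its over-coverage is $O(n^{-\beta/2})$ when the generating equation has smoothness $\beta$. The method is not told $\beta$, and remains valid if there is no smoothness. For additive mechanisms, the bound gives any power of $n^{-1}$ with smooth clamps, $n^{-3/4+o(1)}$ with hard clamps, and $n^{-1/4+o(1)}$ with discrete data (Proposition \ref{prop:add}). Asymptotic normality is not used.
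\item We show that the best rate attainable with $R$ seeds is exactly $n^{-\min(\beta,R)/2}$, while repro methods cannot improve on $1/(R\sqrt n)$ (Theorem \ref{thm:minimax}). Thus an accuracy that needs $k$ seeds in general needs order $n^{(k-1)/2}$ seeds within the repro framework.
\item We show that smoothness of the generating equation cannot be replaced by smoothness of the sampling distribution. A rough generating equation forces every valid method to be conservative, even when the estimation error is an exact pivot (Theorem \ref{thm:rough}).
\end{itemize}
The main tool is a deterministic inequality (Lemma \ref{lem:key}). For a suitable bootstrap set, the coverage error cancels to high order within \emph{every fixed collection of smooth simulations}, once each simulation takes its turn as the real data. The error can therefore be certified from a few seeds, far below the usual Monte Carlo resolution.

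\subsection{Related work}
Monte Carlo tests go back to Dwass (1957). Dufour (2006) made them valid with nuisance parameters by maximizing over those parameters with fixed seeds. Awan and Wang (2025) and Cella and Hector (2026) give finite-sample simulation methods that apply to privatized data. Zhao (2026) studies simulators that do not allow seeds to be reused, where nontrivial guarantees require restrictions on the model. The PB for privatized data was analyzed by Ferrando et al.\ (2022). Indirect inference is due to Gourieroux et al.\ (1993), and the use of stochastic equicontinuity for non-smooth simulators to Pakes and Pollard (1989).

Berger and Boos (1994) reduce conservativeness by restricting the nuisance parameter to a confidence set. Chaudhuri and Zivot (2011) and Andrews (2018) combine such localization with an efficient statistic. The first-order part of our construction, in Section \ref{sec:rep}, adapts this idea. When the sampling distribution can be computed exactly, an accurate $p$-value can be made valid by maximization (Lloyd, 2008). This step is unavailable when only finitely many simulations are observed.

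Higher-order accuracy by bootstrap iteration was developed by Beran (1987) and Hall and Martin (1988). Chang and Hall (2015) showed that the warp-speed double bootstrap, which uses one inner simulation, improves bias but not coverage. He, Lam and Yan (2026) obtain higher-order coverage at reduced cost. These results are asymptotic and do not bound the coverage below by its nominal value. Our calibration step uses binomial weights along a chain of bootstrap estimates, a bias-reduction device that we take from Koltchinskii and Zhilova (2021), who also work with smooth couplings. To our knowledge, the deterministic cancellation, its use for finite-sample validity, and the lower bounds are new.

\section{Background and motivation}

In this section we describe the simulation model and our measure of smoothness, and explain why the existing methods do not settle the question.

\subsection{Simulators and validity}
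The release is $s(\theta^*,u^*)$, where $\theta^*\in\RR^q$ is unknown. The seed $u^*$ contains the randomness of both the data and the mechanism, and its law does not depend on $\theta^*$. The parameter of interest $\tau(\theta)$ consists of the first $d$ coordinates of $\theta$. Fix any estimator $\hat\theta(s)$, put $\delta:=n^{-1/2}$, and write
\[
g_u(\theta):=\hat\theta(s(\theta,u))=\theta+\delta Z_u(\theta),\qquad T_u(\theta):=\tau(Z_u(\theta)).
\]
We call the function $Z_u$ the \emph{path} of the seed $u$, and its law the \emph{simulator}. The analyst observes $x:=g_{u^*}(\theta^*)$ and the paths of finitely many independent seeds. Everything below is post-processing, so it has no privacy cost.

Seeds take values in a standard Borel space, and $Z_u(\theta)$ is jointly measurable. Suprema over $\theta$ are then universally measurable. If the model is defined only on a subset of $\RR^q$, we extend $Z_u$ to $\RR^q$ and keep the relation $g_u(\theta)=\theta+\delta Z_u(\theta)$; see Section \ref{sec:dp}. We fix $\alpha\in(0,1/2]$ and write $|\cdot|$ for the Euclidean norm.

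\begin{definition}
A confidence procedure is \emph{valid} if it covers $\tau(\theta^*)$ with probability at least $1-\alpha$ for every $n$, every $\theta^*$ and every simulator. The probability includes the seeds and any auxiliary randomness. Valid tests are defined in the same way.
\end{definition}

Let $\|f\|_0$ be the supremum norm. For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be the maximum of $\|f\|_0,\ldots,\|D^mf\|_0$ and the H\"older constant of $D^mf$ with exponent $\beta-m$. Discrete data produce paths with small jumps, so we use the weaker norm
\[
\|f\|_{\beta,n}:=\inf_{\tilde f}\big\{\|\tilde f\|_\beta+\delta^{-\beta}\|f-\tilde f\|_0\big\}.
\]
Note that $\|f\|_0=\|f\|_{0,n}\le\|f\|_{\beta,n}\le\|f\|_\beta$.

\subsection{The cost of nuisance parameters}
Suppose that $Z_u(\theta)$ is Gaussian. Projecting a Mahalanobis confidence ellipsoid onto one coordinate replaces $z_{1-\alpha/2}$ by $(\chi^2_{q,1-\alpha})^{1/2}$. With $q=5$, as in the regression example of WCA, and $\alpha=0.05$, this is $3.33$ instead of $1.96$. The PB avoids this loss by comparing $T_{u^*}(\theta^*)$ with simulated values $T_u(x)$. These are not exchangeable, because $x\ne\theta^*$.

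One could try to repair an accurate bootstrap set by estimating its worst-case coverage and adjusting its level. But counting coverage events in $R$ simulations has error of order $R^{-1/2}$. An adjustment of order $n^{-k/2}$ would then take order $n^k$ simulations.

\section{The audited parametric bootstrap}\label{sec:method}

We construct two sets with the same asymptotic width. The first is valid with a small margin. The second is very accurate when the paths are smooth. An audit on fresh seeds decides which one to report.

The tuning parameters are an integer $k\ge2$, a number $h\in(0,1]$, and a number $B$ of bootstrap seeds $u_1,\ldots,u_B$. As is usual for Monte Carlo tests, we assume that $J:=(B+1)(1-\alpha)$ is an integer, and we require $2\le J\le B-1$.

\subsection{A penalized repro set}\label{sec:rep}
Let $S(z):=\max\{|\tau(z)|,h|z|\}$, and let $Q(\theta)$ be the $(J+1)$th smallest of $S(Z_{u_b}(\theta))$, $b=1,\ldots,B$. Define
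\[
\Crep:=\big\{\tau(\theta):\ \theta\in\RR^q,\ S((x-\theta)/\delta)\le Q(\theta)\big\}.
\]
The term $h|z|$ excludes distant values of the nuisance parameter, and has little effect on the threshold when $h$ is small. At $\theta=\theta^*$ the $B+1$ scores are exchangeable, so
\begin{equation}\label{eq:rep}
\PP\big(\tau(\theta^*)\in\Crep\big)\ge\frac{J+1}{B+1}=1-\alpha+\frac1{B+1}.
\end{equation}

\subsection{A calibrated bootstrap set}
Draw independent $\xi_0,\ldots,\xi_B\sim N(0,I_d)$. Let $Q_j$ be the $j$th smallest of $|T_{u_b}(x)+h\xi_b|$, $b=1,\ldots,B$, and let
\[
\hat C_j:=\big\{t\in\RR^d:\ |(\tau(x)-t)/\delta+h\xi_0|\le Q_j\big\}.
\]
Apart from the jitter $h\xi_b$, the set $\hat C_J$ is the ordinary PB ball. We will report either $\hat C_{J-1}$ or $\hat C_{J+1}$, with a calibrated probability.

For $y_0,\ldots,y_B\in\RR^d$, let $F_j(y_0;y_1,\ldots,y_B)$ be the probability that $|y_0+h\xi_0|$ is among the $j$ smallest of $|y_i+h\xi_i|$, $i=0,\ldots,B$. Put
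\[
a:=\tfrac12(F_{J-1}+F_{J+1})-(1-\alpha),\qquad w:=\tfrac{B+1}2(F_{J+1}-F_{J-1})>0.
\]
Write $y_{-i}$ for the list with $y_i$ removed. Ties have probability zero, so $\sum_iF_j(y_i;y_{-i})=j$. Hence, for all $y$,
\begin{equation}\label{eq:roles}
\frac1{B+1}\sum_{i=0}^Ba(y_i;y_{-i})=0,\qquad \frac1{B+1}\sum_{i=0}^Bw(y_i;y_{-i})=1.
\end{equation}

A \emph{block} is a list $U=(v_0,\ldots,v_B)$ of seeds. If $v_i$ generates the data at $\theta$ and the other seeds run the bootstrap, the values being ranked are
\[
Y_i^U(\theta):=\big(T_{v_i}(\theta);\ (T_{v_l}(g_{v_i}(\theta)))_{l\ne i}\big).
\]
Averaging over $i$, we define a function and a linear operator:
\[
r_U(\theta):=\frac1{B+1}\sum_{i=0}^Ba(Y^U_i(\theta)),\qquad
(L_Uf)(\theta):=\frac1{B+1}\sum_{i=0}^Bw(Y^U_i(\theta))\,f(g_{v_i}(\theta)).
\]
The function $r_U$ is the coverage error within the block when a fair coin chooses between the two balls. The operator $L_U$ describes the effect of biasing that coin by an amount that depends on the estimate.

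\begin{definition}[Calibrated set]\label{def:cal}
Draw fresh blocks $U_1,\ldots,U_{k-1}$, and set $\theta_0:=x$ and $M_0:=1$. For $j=1,\ldots,k-2$, choose the $i$th seed $v$ of $U_j$ with probability proportional to $w(Y_i^{U_j}(\theta_{j-1}))$, and set
\[
\theta_j:=g_v(\theta_{j-1}),\qquad M_j:=M_{j-1}\cdot(L_{U_j}1)(\theta_{j-1}).
\]
Let
\[
c:=\sum_{j=0}^{k-2}(-1)^j\binom{k-1}{j+1}M_j\,r_{U_{k-1}}(\theta_j),\qquad p:=\frac12-\frac{B+1}2\,c.
\]
The set $\Ccal$ equals $\hat C_{J+1}$ with probability $\min\{1,\max\{0,p\}\}$, and equals $\hat C_{J-1}$ otherwise.
\end{definition}

\subsection{The audit}
A \emph{panel} $\mathbf U$ is a list of $k$ blocks. Given a panel and a value $\theta$, consider the following rehearsal. Put the blocks in a uniformly random order $U_0,\ldots,U_{k-1}$. Choose a seed $v$ uniformly from $U_0$ and set $x=g_v(\theta)$. Then run Definition \ref{def:cal} with $U_1,\ldots,U_{k-1}$, using the other seeds of $U_0$ as the bootstrap seeds.

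Let $\Gamma(\theta,\mathbf U)$ be the probability that the resulting set covers $\tau(\theta)$, \emph{with the panel held fixed}. This is a finite sum that the analyst can evaluate from the paths and the functions $F_j$. The \emph{deficit} of the panel is
\[
\Delta(\mathbf U):=\sup_{\theta}\big(1-\alpha-\Gamma(\theta,\mathbf U)\big)_+\in[0,1].
\]

\begin{definition}[Audited PB set]
Draw fresh panels $\mathbf U_1,\ldots,\mathbf U_{B+1}$. With probability $\prod_{i=1}^{B+1}(1-\Delta(\mathbf U_i))$, report $\hat C:=\Ccal$. Otherwise report $\hat C:=\Crep$.
\end{definition}

The procedure uses fewer than $k(B+1)(B+2)$ seeds. The audit does not involve the release, so it can be run in advance. A hypothesis about $\tau(\theta^*)$ is tested by rejecting when $\hat C$ contains no null value.

\subsection{Coverage and width}
The next lemma involves no averaging over seeds.

\begin{lemma}[Cancellation within a panel]\label{lem:key}
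Let $0<\beta\le k$. Suppose that $\|Z_u\|_{\beta,n}\le\ell$ for every seed of $\mathbf U$, where $\ell\ge1$. Then, with $C$ depending only on $\beta$ and $q$,
\[
\sup_\theta\big|\Gamma(\theta,\mathbf U)-(1-\alpha)\big|\le C\,(B^k\ell/h)^C\,n^{-\beta/2}.
\]
\end{lemma}

We use two assumptions. Neither is needed for validity.

\medskip
\noindent\textbf{(B1)} We have $\|Z_u\|_0=O_p(1)$, and $\sup_{|\theta-\theta^*|\le\epsilon_n}|Z_u(\theta)-Z_u(\theta^*)|=o_p(1)$ whenever $\epsilon_n\to0$. Moreover, $|T_u(\theta^*)|$ converges in distribution to a continuous law with a unique $(1-\alpha)$-quantile $\rho^*$.

\smallskip
\noindent\textbf{(B2)}$_\beta$ For every $\nu\ge1$, $\limsup_n\EE\|Z_u\|_{\beta,n}^\nu<\infty$.

\medskip
Assumption \textbf{(B1)} is for the width. An oracle that knows the distribution of the estimator at $\theta^*$ would use the radius $(\rho^*+o(1))/\sqrt n$. Assumption \textbf{(B2)}$_\beta$ is for the rate of over-coverage.

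\begin{theorem}[Audited PB]\label{thm:main}
The set $\hat C$ has the following properties.
\begin{enumerate}
\item It is valid: $\PP(\tau(\theta^*)\in\hat C)\ge1-\alpha$ for every $n$, $\theta^*$ and simulator.
\item Assume \textbf{(B1)}, and let $B\to\infty$, $h\to0$ and $h\sqrt n\to\infty$, with $k$ arbitrary. For every $\epsilon>0$, with probability tending to one,
\[
\big\{t:\sqrt n\,|t-\tau(x)|\le\rho^*-\epsilon\big\}\subseteq\hat C\subseteq\big\{t:\sqrt n\,|t-\tau(x)|\le\rho^*+\epsilon\big\}.
\]
\item For $0<\beta\le k$, there is $C=C(\beta,q)$ such that, for every $n$, $\theta^*$ and simulator,
\[
\PP\big(\tau(\theta^*)\in\hat C\big)\le1-\alpha+C\,(B^k/h)^C\,\EE\big[(1+\|Z_u\|_{\beta,n})^C\big]\,n^{-\beta/2}.
\]
In particular, under \textbf{(B2)}$_\beta$ and with $(k,B,h)$ fixed, the over-coverage is $O(n^{-\beta/2})$ uniformly in $\theta^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
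Let $k\to\infty$, $B\to\infty$ and $h\to0$, with $B^k/h=n^{o(1)}$. Then $\hat C$ uses $n^{o(1)}$ seeds and is valid. It has the oracle width under \textbf{(B1)}. Its over-coverage is at most $n^{-\beta/2+o(1)}$ for every $\beta$ for which \textbf{(B2)}$_\beta$ holds.
\end{corollary}

\subsection{Privatized summaries and non-smooth settings}\label{sec:dp}
Let $\theta^*$ lie in a compact box $\Theta$. Take compact boxes $K$ and $\Theta'$ with $\Theta\subset\operatorname{int}K$ and $K\subset\operatorname{int}\Theta'$, and suppose that the model is defined near $\Theta'$. Let $\Pi:\RR^q\to K$ be smooth, with bounded derivatives of all orders, and equal to the identity on $\Theta$. We use the paths
\[
Z_u(\theta):=\sqrt n\,\big(\hat\theta(s(\Pi\theta,u))-\Pi\theta\big),
\]
which are the true ones on $\Theta$. Let $b(\theta)$ be the limit of the release, with Jacobian $\dot b$, and let $W_u:=\sqrt n\,(s(\cdot,u)-b)$. Let $\Sigma(\theta)$ be the limiting covariance of $W_u(\theta)$, and put
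\[
\Lambda:=(\dot b^\top\Sigma^{-1}\dot b)^{-1},\qquad A:=\Lambda\dot b^\top\Sigma^{-1}.
\]

The ADI estimator of WCA minimizes $(s-\hat m(\theta))^\top\hat S(\theta)^{-1}(s-\hat m(\theta))$, here over $\Theta'$. The functions $\hat m$ and $\hat S$ are the sample mean and covariance of releases simulated from a separate list of seeds. We draw that list once and condition on it.

\begin{proposition}[Optimal width]\label{prop:adi}
Suppose that, on $\Theta'$, $b$ is continuously differentiable and injective, $\dot b$ has full column rank, and $\Sigma$ is continuous and positive definite. Suppose that $\sqrt n(\hat m-b)\to0$ and $n\hat S\to\Sigma$ uniformly on $\Theta'$. Finally, suppose that $W_u$ converges weakly, in the uniform norm, to a process $W_\infty$ with continuous paths, and that $W_\infty(\theta^*)$ has a positive density. Then the ADI estimator satisfies \textbf{(B1)}, and $\rho^*$ is the $(1-\alpha)$-quantile of $|\tau(A(\theta^*)W_\infty(\theta^*))|$.
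\end{proposition}

\begin{remark}
This is the asymptotic radius of the unstudentized PB set of WCA, and we use ``optimal width'' in their sense: the set has the oracle radius for the minimum-variance estimator. If $d=1$ and the limit is Gaussian, then $\rho^*=z_{1-\alpha/2}\Lambda_{11}(\theta^*)^{1/2}$. The conditions on $\hat m$ and $\hat S$ are a uniform form of their assumption (A8). If these conditions hold only in probability, the conclusion of Theorem \ref{thm:main}(2) follows by passing to subsequences.
\end{remark}

To obtain rates, consider an additive mechanism
\[
s(\theta,u)=\frac1n\sum_{i=1}^nf_\theta(v_i)+\delta N_n,\qquad u=(v_1,\ldots,v_n,N_n).
\]
Here the $v_i$ are i.i.d., $f_\theta(v_i)$ is the bounded contribution of one record, and $b(\theta)=\EE f_\theta(v_1)$. The noise $N_n$ is independent of the records, and each of its moments is bounded in $n$. This includes the Laplace, Gaussian and $K$-norm mechanisms with any privacy budget of order at least $n^{-1/2}$.

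\begin{proposition}[Smoothness of additive mechanisms]\label{prop:add}
Suppose that $b$ is smooth near $\Theta'$. Let $\hat\theta=\psi(s)$, where $\psi$ has bounded derivatives of all orders and $\psi\circ b$ is the identity on $\Theta'$. For a family $\chi_\theta(v)$, consider the condition
\begin{equation}\label{eq:jump}
\EE\sup_{\theta}|\chi_\theta(v_1)|^\nu<\infty,\qquad
\EE\sup_{\theta':|\theta'-\theta|\le\epsilon}|\chi_{\theta'}(v_1)-\chi_\theta(v_1)|^\nu\le C_\nu\epsilon,
\end{equation}
for all $\nu\ge1$ and $\epsilon>0$, with $\theta,\theta'$ ranging over $\Theta'$.
\begin{enumerate}
\item If $f_\theta$ satisfies \eqref{eq:jump}, then \textbf{(B2)}$_\beta$ holds for all $\beta<1/2$.
\item If $f_\theta$ is Lipschitz in $\theta$ and a version of its almost-everywhere derivative satisfies \eqref{eq:jump}, then \textbf{(B2)}$_\beta$ holds for all $\beta<3/2$.
\item If $f_\theta$ is smooth in $\theta$ and the supremum over $\Theta'$ of each derivative has all moments, then \textbf{(B2)}$_\beta$ holds for all $\beta$.
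\end{enumerate}
\end{proposition}

\begin{example}
Part 1 covers categorical records generated by comparing uniform variables with smooth thresholds. Part 2 covers the hard-clamped moments of $\mu+\sigma v$, with $v\sim N(0,1)$ and $\sigma$ bounded away from zero. In both cases, a jump occurs within distance $\epsilon$ of $\theta$ with probability $O(\epsilon)$. Part 3 covers normal and Gaussian regression models with a sigmoid clamp. For these, the over-coverage in Corollary \ref{cor:all} is smaller than every power of $n^{-1}$.
\end{example}

\begin{remark}
Proposition \ref{prop:add} uses the exact function $b$, which is an integral over one record. Suppose that, near $\Theta'$, $b$ is a smooth injective immersion and $\Sigma$ is smooth and positive definite. By the inverse function theorem and compactness, the equation $\dot b(\theta)^\top\Sigma(\theta)^{-1}(s-b(\theta))=0$ defines a smooth $\psi$ near $b(\Theta')$, which can be extended by a cutoff. It satisfies $D\psi(b(\theta))=A(\theta)$, so it has the same limit law as the ADI estimator; compare Jiang and Turnbull (2004).
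\end{remark}

\section{The price of validity}\label{sec:lower}

We now ask how accurate any simulation-based method can be. It suffices to consider $\theta=(t,\eta)\in\RR^2$, the release $s=x$, and the hypothesis $H_0:t=0$. An \emph{$R$-seed test} is a rejection probability $\phi(x;Z_1,\ldots,Z_R)\in[0,1]$. It may depend on $n$ and on the entire paths of $R$ independent seeds, with no limit on computation, but it has no other access to the simulator. Every confidence procedure with $R$ seeds gives such a test.

A test is of \emph{repro type} if, for each $\theta=(0,\eta)$,
\[
\phi(x;Z_1,\ldots,Z_R)\le\phi_\eta(x;Z_1(\theta),\ldots,Z_R(\theta)),
\]
where $\phi_\eta$ is a valid test of the single point $\theta$. This class contains the tests of Dufour (2006) and of Awan and Wang (2025), with any choice of test statistic.

Fix $\beta,\lambda>0$. Let $\mathcal S_\beta$ consist of the simulators
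\[
Z(\theta)=V+z(\theta),\qquad V\sim N(0,I_2),
\]
where $z$ is independent of $V$ and has a finitely supported law on $\{z:\|z\|_\beta\le\lambda+1\}$. These simulators satisfy \textbf{(B2)}$_\beta$ uniformly. Define
\[
e(\phi):=\sup_{\mathcal S_\beta}\ \sup_\eta\big|\EE_{(0,\eta)}\phi-\alpha\big|.
\]
For a valid confidence set, this is the worst-case over-coverage on $H_0$. To exclude the trivial test $\phi\equiv\alpha$, we say that $\phi$ has \emph{margin} $\gamma>0$ if $\EE_{(\lambda\delta,0)}\phi\ge\alpha+\gamma$ for the simulator $Z\equiv V$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $R\ge1$.
\begin{enumerate}
\item Every $R$-seed test with margin $\gamma$ has $e(\phi)\ge c\,\gamma\,n^{-\min(\beta,R)/2}$, where $c=c(\beta,\lambda,R)>0$.
\item There are valid $R$-seed tests with $e(\phi)=O(n^{-\min(\beta,R)/2})$ whose margin is bounded away from zero for large $n$.
\item Every $R$-seed test of repro type with margin $\gamma$ has $e(\phi)\ge c\,\gamma/(R\sqrt n)$, where $c=c(\lambda)>0$.
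\end{enumerate}
\end{theorem}

Thus, for any fixed number of seeds, the exponent in Theorem \ref{thm:main}(3) cannot be improved. The number of seeds must also grow linearly in $\beta$, as it does for the audited set.

In $\mathcal S_\beta$, rough paths can make the sampling distribution rough in $\theta$. The next result shows that rough paths are costly even when they do not. Consider the single simulator
\begin{equation}\label{eq:rough}
Z(t,\eta)=V+\big(X+\delta^\beta\cos(\pi\eta/\delta+\omega),\ \zeta\big),
\end{equation}
where $V\sim N(0,I_2)$, $X\sim\mathrm{Laplace}(1)$, $\omega\sim\mathrm{Uniform}[0,2\pi]$ and $\zeta\sim\mathrm{Bernoulli}(1/2)$ are independent. It satisfies \textbf{(B2)}$_\beta$. The law of $Z(\theta)$ does not depend on $\theta$, so the ordinary PB has exactly nominal coverage for this simulator.

\begin{theorem}[Rough generating equations]\label{thm:rough}
Fix $\beta,\lambda,\gamma>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $R\ge1$. If an $R$-seed test is valid and satisfies $\inf_\eta\EE_{(\lambda\delta,\eta)}\phi\ge\alpha+\gamma$ under \eqref{eq:rough}, then, under \eqref{eq:rough},
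\[
\inf_\eta\EE_{(0,\eta)}\phi\le\alpha-c\,n^{-\beta}/R.
\]
\end{theorem}

This gives a precise basis for the suggestion of Awan and Wang (2025) that smooth generating equations should be preferred.

\section{Discussion}

Finite-sample coverage with nuisance parameters costs nothing in asymptotic width. Its cost in coverage is governed by the smoothness of the generating equation and the number of seeds. Since the analyst chooses the generating equation and the curator chooses the clamp, both can affect this cost.

The results have several limitations. Like the repro method, ours requires global optimization over $\theta$. A numerical implementation stays valid if it returns a superset of $\Crep$ and upper bounds on the deficits, but a local optimizer does not ensure this. The set is also randomized. The audit is likely to select $\Ccal$ only when the deficits are small compared with $1/B$, so at moderate sample sizes the output may usually be $\Crep$. We have not optimized the constants or run numerical experiments.

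The lower bounds concern methods that learn the model only by simulating it. Analytic knowledge, such as a known pivot, can avoid them. Two quantitative gaps remain. The test in Theorem \ref{thm:minimax}(2) uses the smallest possible number of seeds but has low power, while the audited set uses about $B^2$ times as many. Also, our rates for hard clamps and discrete data are optimal for their smoothness classes, but we do not know whether they are optimal for those particular models.

\appendix
\section{Proofs and technical details}

\subsection{Proofs of Lemma \ref{lem:key} and Theorem \ref{thm:main}}
In this subsection, $C$ depends only on $\beta$ and $q$. We first record how the norms behave.

\begin{lemma}\label{lem:calc}
Let $0\le\gamma'\le\gamma\le\beta$.
\begin{enumerate}
\item We have $\|f\|_{\gamma',n}\le C\|f\|_{\gamma,n}$ and $\|f_1f_2\|_{\gamma,n}\le C\|f_1\|_{\gamma,n}\|f_2\|_{\gamma,n}$. For smooth $F$, we have $\|F\circ f\|_{\gamma,n}\le C\|F\|_{\lceil\beta\rceil+1}(1+\|f\|_{\gamma,n})^C$.
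\item If $g(\theta)=\theta+\delta Z(\theta)$ with $\|Z\|_{\beta,n}\le\ell$ and $\ell\ge1$, then
\[
\|f\circ g-f\|_{(\gamma-1)_+,n}\le C\ell^C\delta^{\min(\gamma,1)}\|f\|_{\gamma,n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let a tilde denote an approximant attaining the relevant infimum up to a factor two. For part 1, use the approximants $\tilde f$, $\tilde f_1\tilde f_2$ and $F\circ\tilde f$. The product and chain rules bound their H\"older norms. The remainders are bounded using $\delta\le1$, the supremum norms, and the Lipschitz constant of $F$.

For part 2 with $\gamma\le1$, we have $\|f\circ g-f\|_0\le2\|\tilde f\|_\gamma(\delta\ell)^\gamma+2\|f-\tilde f\|_0$, which is enough. For $\gamma>1$, use the approximant
\[
\tilde f(\theta+\delta\tilde Z(\theta))-\tilde f(\theta)=\delta\int_0^1D\tilde f\big(\theta+t\delta\tilde Z(\theta)\big)\,\tilde Z(\theta)\,dt.
\]
Since $\beta\ge\gamma>1$, the product and chain rules bound its $\|\cdot\|_{\gamma-1}$ norm by $C\ell^C\delta\|\tilde f\|_\gamma$. It differs from $f\circ g-f$ by at most
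\[
2\|f-\tilde f\|_0+\delta\|\tilde f\|_\gamma\|Z-\tilde Z\|_0\le C\ell\,\delta^\gamma\|f\|_{\gamma,n}.
\]
Multiplying this remainder by $\delta^{-(\gamma-1)}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $\lesssim$ for an inequality that holds up to a factor $C(B^k\ell/h)^C$. Let $\Gamma'$ be the expression for $\Gamma$ obtained by using $p$ itself, without restricting it to $[0,1]$.

\medskip\noindent\textbf{(1) An identity for $\Gamma'$.}
Fix the order of the blocks. By induction on $j$, the chain in Definition \ref{def:cal} satisfies $\EE[M_jf(\theta_j)]=(L_{U_1}\cdots L_{U_j}f)(x)$, where the expectation is over its random choices. So the mean of $c$ is $\bar c(x)$, where
\[
\bar c:=\sum_{j=0}^{k-2}(-1)^j\binom{k-1}{j+1}L_{U_1}\cdots L_{U_j}r_{U_{k-1}}.
\]
Suppose that the $i$th seed of $U_0$ generates $x$. The jitter is independent of the chain. Thus, given $c$, the contribution to $\Gamma'$ is
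\[
F_{J-1}+p\,(F_{J+1}-F_{J-1})=1-\alpha+a-wc,
\]
evaluated at $Y_i^{U_0}(\theta)$. Averaging over the chain and over $i$, and subtracting $1-\alpha$, leaves
\[
r_{U_0}-L_{U_0}\bar c=r_{U_0}+\sum_{j=1}^{k-1}(-1)^j\binom{k-1}jL_{U_0}\cdots L_{U_{j-1}}r_{U_{k-1}}.
\]
Let $E_j$ be the average of $L_{U_{i_1}}\cdots L_{U_{i_j}}r_{U_{i_{j+1}}}$ over all lists of distinct indices. Averaging the last display over the order of the blocks gives $\sum_{j=0}^{k-1}(-1)^j\binom{k-1}jE_j$. Expanding the product below gives the same sum, so
\begin{equation}\label{eq:identity}
\Gamma'-(1-\alpha)=\text{the average over all orders of }\ (I-L_{U_0})\cdots(I-L_{U_{k-2}})\,r_{U_{k-1}}.
\end{equation}

\medskip\noindent\textbf{(2) Each factor trades one derivative for one power of $\delta$.}
Put $\beta_1:=(\beta-1)_+$. For a block $U=(v_0,\ldots,v_B)$, write $Y_i=Y_i^U$ and $Y_i^0:=(T_{v_i};(T_{v_l})_{l\ne i})$. By Lemma \ref{lem:calc}(2),
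\[
\|Y_i-Y_i^0\|_{\beta_1,n}\lesssim\delta^{\min(\beta,1)}.
\]
In particular, both $Y_i$ and $Y_i^0$ have $\|\cdot\|_{\beta_1,n}$ norm $\lesssim1$.

Each $G\in\{a,w\}$ is the convolution of a function bounded by $B+1$ with a Gaussian density of scale $h$. Its derivatives of order $j$ are therefore bounded by $C_jB/h^j$. Write $G(y)-G(y')=H(y,y')(y-y')$, where $H(y,y')=\int_0^1DG(y'+t(y-y'))\,dt$. Lemma \ref{lem:calc}(1) gives
\[
\|G(Y_i)\|_{\beta_1,n}\lesssim1,\qquad \|G(Y_i)-G(Y_i^0)\|_{\beta_1,n}\lesssim\delta^{\min(\beta,1)}.
\]
By \eqref{eq:roles},
\begin{align*}
r_U&=\frac1{B+1}\sum_i\big(a(Y_i)-a(Y_i^0)\big),\\
L_Uf-f&=\frac1{B+1}\sum_i\Big(w(Y_i)\,(f\circ g_{v_i}-f)+\big(w(Y_i)-w(Y_i^0)\big)f\Big).
\end{align*}
Using Lemma \ref{lem:calc} again, we obtain, for $0\le\gamma\le\beta_1$,
\begin{equation}\label{eq:gain}
\|r_U\|_{\beta_1,n}\lesssim\delta^{\min(\beta,1)},\qquad
\|(I-L_U)f\|_{(\gamma-1)_+,n}\lesssim\delta^{\min(\gamma,1)}\|f\|_{\gamma,n}.
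\end{equation}
Apply these bounds to $r_{U_{k-1}}$ and to the $\lceil\beta\rceil-1\le k-1$ innermost factors in \eqref{eq:identity}. The exponents of $\delta$ add up to $\beta$, and the final norm is the supremum norm. Each remaining factor multiplies that norm by at most $1+\|w\|_0\le B+1$. Hence $|\Gamma'-(1-\alpha)|\lesssim\delta^\beta$.

\medskip\noindent\textbf{(3) Restricting $p$ to $[0,1]$.}
Since $M_j\le((B+1)/2)^j$, we have $(B+1)|c|\le(B+1)^k\|r_{U_{k-1}}\|_0\lesssim\delta^{\min(\beta,1)}$. The restriction changes $p$, and hence the coverage, by at most
\[
\tfrac12\big((B+1)|c|-1\big)_+\le\big((B+1)|c|\big)^{\lceil\beta\rceil}\lesssim\delta^\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar\Delta:=\EE\Delta(\mathbf U)$. The audit is independent of $(\Ccal,\Crep)$, and it selects $\Ccal$ with probability $p_0:=(1-\bar\Delta)^{B+1}$. Relabeling i.i.d.\ seeds does not change their joint law, so
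\begin{equation}\label{eq:cal}
\PP\big(\tau(\theta^*)\in\Ccal\big)=\EE\,\Gamma(\theta^*,\mathbf U)\ge1-\alpha-\bar\Delta.
\end{equation}

\medskip\noindent\textbf{(1) Validity.}
By \eqref{eq:rep} and \eqref{eq:cal},
\[
\PP\big(\tau(\theta^*)\in\hat C\big)-(1-\alpha)\ge-p_0\bar\Delta+\frac{1-p_0}{B+1}=\frac{1-p_0(1+(B+1)\bar\Delta)}{B+1}.
\]
This is nonnegative because $p_0\le\exp(-(B+1)\bar\Delta)$.

\medskip\noindent\textbf{(2) Width.}
It suffices to prove the inclusions for $\Crep$ and $\hat C_{J\pm1}$. Let $N_b:=\|Z_{u_b}\|_0$. Since $S(z)\le|z|$, Markov's inequality gives
\[
\PP\Big(\sup_\theta Q(\theta)>y\Big)\le\PP\big(\#\{b:N_b>y\}\ge B-J\big)\le\frac B{B-J}\,\PP(N_1>y).
\]
As $B/(B-J)\to1/\alpha$, we get $\sup_\theta Q(\theta)=O_p(1)$. Every $\theta$ accepted in the definition of $\Crep$ satisfies $|\theta-x|\le\delta Q(\theta)/h$, and $|x-\theta^*|=O_p(\delta)$. Choose $\epsilon_n\to0$ with $\epsilon_nh/\delta\to\infty$. With probability tending to one, the ball $\mathcal N:=\{|\theta-\theta^*|\le\epsilon_n\}$ contains all accepted points and all points within $\delta\rho^*$ of $x$.

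For $\theta\in\mathcal N$, both $S(Z_{u_b}(\theta))$ and $|T_{u_b}(\theta)+h\xi_b|$ differ from $|T_{u_b}(\theta^*)|$ by at most
\[
\sup_{\theta\in\mathcal N}|Z_{u_b}(\theta)-Z_{u_b}(\theta^*)|+hN_b+h|\xi_b|.
\]
These bounds are identically distributed and $o_p(1)$. By Markov's inequality, the fraction of them exceeding any fixed positive number is $o_p(1)$. By Chebyshev's inequality, the empirical distribution function of the $|T_{u_b}(\theta^*)|$ converges pointwise in probability to the limit in \textbf{(B1)}. Uniqueness of the quantile now gives
\[
\sup_{\theta\in\mathcal N}|Q(\theta)-\rho^*|=o_p(1),\qquad Q_{J\pm1}=\rho^*+o_p(1).
\]
Since $h\xi_0=o_p(1)$, both inclusions follow for $\hat C_{J\pm1}$. The outer inclusion for $\Crep$ follows from $S(z)\ge|\tau(z)|$. For the inner inclusion, let $|t-\tau(x)|\le\delta(\rho^*-\epsilon)$, and obtain $\theta$ from $x$ by replacing its first $d$ coordinates with $t$. Then $S((x-\theta)/\delta)\le\rho^*-\epsilon$. With probability tending to one, all such $\theta$ lie in $\mathcal N$ and are accepted.

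\medskip\noindent\textbf{(3) Over-coverage.}
Let $\ell:=1+\max_{u\in\mathbf U}\|Z_u\|_{\beta,n}$ and $\bar e:=C(B^k/h)^C\,\EE[\ell^C]\,\delta^\beta$. By Lemma \ref{lem:key} and \eqref{eq:cal}, we have $\bar\Delta\le\bar e$, and $\Ccal$ has coverage at most $1-\alpha+\bar e$. Since $1-p_0\le(B+1)\bar\Delta$, the coverage of $\hat C$ is at most $1-\alpha+(B+2)\bar e$. Finally, $\EE[\ell^C]\le k(B+1)\,\EE[(1+\|Z_u\|_{\beta,n})^C]$, and the extra factors are absorbed by enlarging $C$.
\end{proof}

Corollary \ref{cor:all} follows because the constant in part 3 does not depend on $k$.

\subsection{Proofs for Section \ref{sec:dp}}

\begin{proof}[Proof of Proposition \ref{prop:adi}]
Let $\theta_n\to\theta$ in $K$ and $y_n\to y$, and let $\hat\theta_n$ be the ADI estimate at $s=b(\theta_n)+\delta y_n$. The criterion is bounded at $\theta_n$. By compactness, injectivity and the rank condition, $|b(\vartheta)-b(\vartheta')|\ge c|\vartheta-\vartheta'|$ on $\Theta'$. So the square root of the criterion at $\vartheta$ is at least $c'|\vartheta-\theta_n|/\delta-C$ for large $n$. Hence $z_n:=(\hat\theta_n-\theta_n)/\delta$ is bounded.

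The criterion at $\theta_n+\delta z$ converges, locally uniformly in $z$, to $(y-\dot b(\theta)z)^\top\Sigma(\theta)^{-1}(y-\dot b(\theta)z)$. Its unique minimizer is $A(\theta)y$, so $z_n\to A(\theta)y$. By compactness, the convergence is uniform over $\theta\in K$ and bounded $y$. As $\sup_{\Theta'}|W_u|=O_p(1)$, we obtain
\[
\sup_\theta\big|Z_u(\theta)-A(\Pi\theta)W_u(\Pi\theta)\big|=o_p(1).
\]
Weak convergence to a continuous process gives the first two conditions of \textbf{(B1)}. The first $d$ rows of $A(\theta^*)$ are linearly independent, so the limit of $T_u(\theta^*)$ has a positive density. This gives the last condition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:add}]
We have $Z_u(\theta)=H_n(\Pi\theta,W_u(\Pi\theta))$, where
\[
H_n(\theta,y):=\delta^{-1}\big(\psi(b(\theta)+\delta y)-\psi(b(\theta))\big)=\int_0^1D\psi(b(\theta)+t\delta y)\,y\,dt.
\]
Uniformly in $n$, the function $H_n$ is Lipschitz in $y$, and it and each of its derivatives are bounded by a multiple of $1+|y|$. It therefore suffices to find $\tilde W$ such that $\|\tilde W\|_\beta$ and $\delta^{-\beta}\|W_u-\tilde W\|_0$, computed on $K$, have bounded moments. We use Rosenthal's inequality: for centered i.i.d.\ $X_i$ and $\nu\ge2$,
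\[
\EE\Big|\delta\sum_{i=1}^nX_i\Big|^\nu\le C_\nu\big((\EE|X_1|^2)^{\nu/2}+\delta^{\nu-2}\EE|X_1|^\nu\big).
\]

In part 3, it shows that every derivative of $W_u$ has moments bounded uniformly in $\theta$ and $n$. Integrating over $\Theta'$ and applying the Sobolev embedding, we may take $\tilde W=W_u$.

In parts 1 and 2, let $X:=W_u$ and $X:=DW_u$, respectively. Up to a term constant in $\theta$, this is the empirical process of a family $\chi_\theta$ satisfying \eqref{eq:jump}. Let a tilde denote convolution with a smooth probability kernel rescaled to have support radius $1/n$.

Let $O_i$ be the oscillation of $\chi_\cdot(v_i)$ on a fixed ball of radius $2/n$. By \eqref{eq:jump}, $n\EE O_i^\nu\le C_\nu$ for all $\nu\ge1$, so $\sum_iO_i$ has bounded moments. The oscillation of $X$ on that ball is at most $\delta(\sum_iO_i+n\EE O_1)$, which has $L^\nu$ norm $O(\delta)$. Taking a maximum over a $1/n$-net of $O(n^q)$ points shows that $\|X-\tilde X\|_0$ has $L^\nu$ norm $O(\delta n^{q/\nu})$. As $\nu$ may be taken large, all its $L^\nu$ norms are $O(\delta^{1/2})$.

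Next let $\epsilon=|\theta-\theta'|$. If $\epsilon\ge\delta^2$, Rosenthal's inequality and \eqref{eq:jump} give
\[
\|X(\theta)-X(\theta')\|_{L^\nu}\le C_\nu(\epsilon^{1/2}+\delta^{1-2/\nu}\epsilon^{1/\nu})\le2C_\nu\epsilon^{1/2}.
\]
By Minkowski's inequality, the same bound holds for $\tilde X$. If $\epsilon<\delta^2$, the oscillation bound gives $\|D\tilde X(\theta)\|_{L^\nu}\le C_\nu n\delta$, so the increment of $\tilde X$ has $L^\nu$ norm at most $C_\nu\epsilon/\delta\le C_\nu\epsilon^{1/2}$. The pointwise moments of $\tilde X$ are bounded as well. Kolmogorov's continuity criterion now bounds all moments of $\|\tilde X\|_\gamma$ for every $\gamma<1/2$. This proves part 1.

For part 2, take $\tilde W$ to be the convolution of $W_u$ with the same kernel. Then $D\tilde W=\tilde X$, so $\|\tilde W\|_{1+\gamma}$ has bounded moments. Also, $\|W_u-\tilde W\|_0$ is at most $\delta^2$ times the supremum of $|X|$ on a slightly larger box. That supremum has bounded moments by the preceding argument.
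\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $e=e(\phi)$.

\medskip\noindent\textbf{(1) The lower bound for all tests.}
We may average $\phi$ over permutations of the simulated paths, since this changes no rejection probability. For fixed functions $z_i$ and independent $V_i\sim N(0,I_2)$, let
\[
G(x;z_1,\ldots,z_R):=\EE\,\phi(x+\delta V_0;V_1+z_1,\ldots,V_R+z_R)-\alpha.
\]
For $\theta=(0,\eta)$, define the symmetric kernel
\[
K_\eta(z_0,\ldots,z_R):=\sum_{j=0}^RG\big(\theta+\delta z_j(\theta);z_{-j}\big).
\]
Suppose that every $z_i$ has $\|z_i\|_\beta\le\lambda+1$, and let $I\subseteq\{0,\ldots,R\}$ be nonempty. Drawing $z$ uniformly from $(z_i)_{i\in I}$ gives a simulator in $\mathcal S_\beta$. Hence the average of $K_\eta(z_{i_0},\ldots,z_{i_R})$ over $i_0,\ldots,i_R\in I$ is at most $(R+1)e$ in absolute value. By inclusion and exclusion (polarization; compare Halmos, 1946),
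\[
(R+1)!\,K_\eta(z_0,\ldots,z_R)=\sum_I(-1)^{R+1-|I|}\sum_{i_0,\ldots,i_R\in I}K_\eta(z_{i_0},\ldots,z_{i_R}).
\]
Thus $|K_\eta(z_0,\ldots,z_R)|\le C_Re$, where $C_R$ denotes a constant depending only on $R$.

Let $\sigma\in\{0,1\}^R$ have $|\sigma|$ ones. Take $z_0(t,\eta)=(f(\eta),0)$ with $\|f\|_\beta\le\lambda+1$, take $z_j\equiv(0,\sigma_j)$ for $j\ge1$, and set $\eta=-\delta|\sigma|$. For $j\ge1$, the first argument of the $j$th term of $K_\eta$ is $(0,-\delta(|\sigma|-\sigma_j))$. That term therefore does not depend on $\sigma_j$, and it cancels in the sum over $\sigma$ with signs $(-1)^{|\sigma|}$. Only the terms with $j=0$ remain:
\begin{equation}\label{eq:alt}
\Big|\sum_\sigma(-1)^{|\sigma|}\,G\Big(\big(\delta f(-\delta|\sigma|),-\delta|\sigma|\big);(0,\sigma_1),\ldots,(0,\sigma_R)\Big)\Big|\le C_Re.
\end{equation}

Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Put
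\[
\varphi(\eta):=c_0\delta^\beta\chi(\eta/\delta)\ \text{ if }\beta\le R,\qquad
\varphi(\eta):=c_0\chi(\eta)\prod_{i=1}^R(\eta+i\delta)\ \text{ if }\beta>R.
\]
For small $c_0=c_0(\beta,R)>0$, we have $\|\varphi\|_\beta\le1$. Also, $\varphi$ vanishes at $-\delta,\ldots,-R\delta$, and $\kappa:=\varphi(0)$ satisfies $c_0\delta^{\min(\beta,R)}\le\kappa\le1$.

Apply \eqref{eq:alt} to $f\equiv y$ and to $f=y+\epsilon\varphi$, where $0\le y\le\lambda$ and $0\le\epsilon\le1$. The two sums differ only in the term $\sigma=0$. With $P(y):=G((\delta y,0);0,\ldots,0)$, we get
\[
|P(y+\epsilon\kappa)-P(y)|\le2C_Re.
\]
But $P(0)\le e$ and $P(\lambda)\ge\gamma$. Moving from $0$ to $\lambda$ in steps of at most $\kappa$ gives $\gamma\le e+2C_Re\lceil\lambda/\kappa\rceil$, which proves part 1.

\medskip\noindent\textbf{(2) A valid test attaining the bound.}
Let $\beta':=\min(\beta,R)$ and $F(y):=1-\exp(-y^2)$. Index the real seed by $0$ and the simulated seeds by $1,\ldots,R$. Put $\theta_1:=x$ and $\theta_{j+1}:=g_j(\theta_j)$, and let
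\[
\phi_0:=\alpha+\alpha2^{-R}\Big(F(\tau(x)/\delta)+\sum_{j=1}^R(-1)^j\binom RjF(T_j(\theta_j))\Big)\in[\alpha/2,3\alpha/2].
\]
Under $H_0$, we have $\tau(x)/\delta=T_0(\theta^*)$. Let $P_if:=f\circ g_i$. As in \eqref{eq:identity}, the average of $\phi_0-\alpha$ over all orders of the $R+1$ seeds equals the corresponding average of
\[
\alpha2^{-R}\,\big[(I-P_0)\cdots(I-P_{R-1})(F\circ T_R)\big](\theta^*).
\]
Let $\ell_i:=1+\|Z_i\|_{\beta',n}$, which may be infinite, and let $\ell:=\max_{i\ge0}\ell_i$. By Lemma \ref{lem:calc}, this average is at most $\epsilon(\ell):=C\ell^C\delta^{\beta'}$ in absolute value, with $C=C(\beta,R)$. Define
\[
\rho(\ell):=\min\{1,4\epsilon(\ell)/\alpha\},\qquad \phi:=\Big(1-\rho\big(\max_{i\ge1}\ell_i\big)\Big)\phi_0.
\]

Condition on the unordered seeds, and write $\rho=\rho(\ell)$. The factor multiplying $\phi_0$ equals $1-\rho$ unless the real seed is the unique maximizer of $\ell_i$. That event has probability at most $1/(R+1)\le1/2$, and on it the factor is larger by at most $\rho$. If $\rho<1$, then $\epsilon(\ell)=\rho\alpha/4$, and the conditional rejection probability is at most
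\[
(1-\rho)\alpha+\frac{\rho\alpha}4+\frac\rho2\cdot\frac{3\alpha}2=\alpha.
\]
If $\rho=1$, it is at most $3\alpha/4$. So $\phi$ is valid.

In both cases the conditional rejection probability is at least $\alpha-5\epsilon(\ell)$. The moments of $\ell$ are uniformly bounded on $\mathcal S_\beta$, so $e(\phi)=O(\delta^{\beta'})$. For $Z\equiv V$, a Gaussian integral gives
\[
\EE_{(\lambda\delta,0)}\phi\to\alpha+\alpha2^{-R}\big(1-\exp(-\lambda^2/3)\big)/\sqrt3>\alpha.
\]

\medskip\noindent\textbf{(3) Tests of repro type.}
Let $x_0:=(\lambda\delta,0)$. For $\|z\|_\beta\le\lambda+1$ and $y\in\RR^2$, let
\[
\Phi(z):=\EE\,\phi\big(x_0+\delta V_0;(V_i+z)_{i=1}^R\big),\qquad
\Phi_\eta(y):=\EE\,\phi_\eta\big(x_0+\delta V_0;(V_i+y)_{i=1}^R\big).
\]
Let $\theta=(0,\eta)$ with $\eta\in\{0,\delta\}$. The constant function $z_0:=(x_0-\theta)/\delta$ has norm at most $\lambda+1$. Consider the simulator that uses $z_0$ with probability $1/(R+1)$ and $z$ otherwise. At $\theta$, the variable $\phi_\eta-\phi$ is nonnegative and has mean at most $e$. With probability at least $1/(3(R+1))$, the real seed uses $z_0$ and all simulated seeds use $z$. Therefore
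\[
0\le\Phi_\eta(z(\theta))-\Phi(z)\le3(R+1)e.
\]
It follows that $|\Phi(z)-\Phi(z')|\le3(R+1)e$ whenever $z$ and $z'$ agree at $(0,0)$, or agree at $(0,\delta)$.

For $0\le y\le\lambda$ and $0\le\epsilon\le1/2$, the function $(y+\epsilon\sin\eta,0)$ has norm at most $\lambda+1$. It agrees with the constant $(y,0)$ at $(0,0)$, and with the constant $(y+\epsilon\sin\delta,0)$ at $(0,\delta)$. So $\Phi$ changes by at most $6(R+1)e$ between constants $(y,0)$ and $(y',0)$ with $0\le y\le y'\le\lambda$ and $y'-y\le(\sin\delta)/2$. The margin condition gives $\Phi(0)\ge\alpha+\gamma$. Validity at $\theta=0$ for the simulator $V+(\lambda,0)$ gives $\Phi((\lambda,0))\le\alpha$. Hence $\gamma\le6(R+1)e\lceil2\lambda/\sin\delta\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Put $\kappa:=\delta^\beta$. For an integer $j$, let $\Psi_j(y)$ be the rejection probability when $x=(0,j\delta)+\delta(V+(y,\zeta))$ and the simulated paths follow \eqref{eq:rough}. Gaussian smoothing gives $|\Psi_j'|\le1$ and $|\Psi_j''|\le1$. Validity and the power condition therefore imply
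\[
\EE\Psi_j(X+\lambda)-\EE\Psi_j(X)\ge\gamma-2\kappa.
\]
Let $p_X$ be the Laplace density, and put
\[
v(y):=\frac{\PP(y-\lambda<X\le y)}{\lambda\exp(\lambda)\,p_X(y)}\in[0,1].
\]
By Fubini's theorem, the difference above equals $\lambda\exp(\lambda)\,\EE[v(X)\Psi_j'(X)]$. So for large $n$, we have $\EE[v(X)\Psi_j'(X)]\ge8c_1$ for all $j$, where $c_1=c_1(\lambda,\gamma)\in(0,1)$.

The function $H:=v(X)\cos\omega$ of the seed has mean zero and satisfies $|H|\le1$. For $|\epsilon|\le1/2$, reweighting the law of the seed by $1+\epsilon H$ gives another simulator. Validity for that simulator says that
\[
S_j(\epsilon):=\EE_{(0,j\delta)}\Big[\phi\prod_{i=0}^R(1+\epsilon H_i)\Big]\le\alpha,
\]
where the expectation is under \eqref{eq:rough} and the index $0$ refers to the real seed.

We have $S_j'(0)=\EE[\phi H_0]+\EE[\phi\sum_{i\ge1}H_i]$. By Taylor's theorem, the first term is
\[
\EE\big[v(X)\cos\omega\ \Psi_j\big(X+(-1)^j\kappa\cos\omega\big)\big]=(-1)^j\frac\kappa2\,\EE[v(X)\Psi_j'(X)]+O(\kappa^2),
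\]
uniformly in $j$ and $R$. In the second term, the real seed enters only through $x$. The coordinates of $x$ are independent. The law of the first does not depend on $j$, and the second is $\delta(j+\zeta)$ plus Gaussian noise. So the second term has the form $(b_j+b_{j+1})/2$ with $|b_j|\le R$, and its alternating sums telescope. For large $n$, it follows that
\[
\liminf_{M\to\infty}\frac1M\sum_{j=1}^M(-1)^jS_j'(0)\ge2c_1\kappa.
\]
Hence $|S_j'(0)|\ge c_1\kappa$ for some $j$.

Under the reweighted law, the variables $\tilde H_i:=H_i/(1+\epsilon H_i)$ are independent and centered, with variance at most $2$. Also, $S_j''(\epsilon)$ is the mean of $\phi\sum_{i\ne l}\tilde H_i\tilde H_l$ under that law. By the Cauchy--Schwarz inequality,
\[
|S_j''(\epsilon)|\le2\sqrt{2R(R+1)}\le3(R+1).
\]
Take $|\epsilon|=c_1\kappa/(3(R+1))$, with the sign of $S_j'(0)$. Then
\[
\alpha\ge S_j(\epsilon)\ge S_j(0)+\frac{c_1^2\kappa^2}{6(R+1)}.
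\]
Since $S_j(0)=\EE_{(0,j\delta)}\phi$ and $\kappa^2=n^{-\beta}$, the result follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{} I. Andrews (2018). Valid two-step identification-robust confidence sets for GMM. \emph{Review of Economics and Statistics} 100.
\bibitem{} J. Awan and Z. Wang (2025). Simulation-based, finite-sample inference for privatized data. \emph{Journal of the American Statistical Association}. arXiv:2303.05328.
\bibitem{} R. Beran (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74.
\bibitem{} R. L. Berger and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89.
\bibitem{} L. Cella and E. C. Hector (2026). Prior- and likelihood-free probabilistic inference with finite-sample calibration guarantees. arXiv:2603.14752.
\bibitem{} J. Chang and P. Hall (2015). Double-bootstrap methods that use a single double-bootstrap simulation. \emph{Biometrika} 102.
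\bibitem{} S. Chaudhuri and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{Journal of Econometrics} 164.
\bibitem{} J.-M. Dufour (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{Journal of Econometrics} 133.
\bibitem{} M. Dwass (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics} 28.
\bibitem{} C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}.
\bibitem{} C. Ferrando, S. Wang and D. Sheldon (2022). Parametric bootstrap for differentially private confidence intervals. \emph{AISTATS}.
\bibitem{} C. Gourieroux, A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8.
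\bibitem{} P. Hall and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.
\bibitem{} P. R. Halmos (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17.
\bibitem{} S. He, H. Lam and Y. Yan (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
\bibitem{} W. Jiang and B. Turnbull (2004). The indirect method: inference based on intermediate statistics. \emph{Statistical Science} 19.
\bibitem{} V. Koltchinskii and M. Zhilova (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Annals of Statistics} 49.
\bibitem{} C. J. Lloyd (2008). Exact P-values for discrete models obtained by estimation and maximization. \emph{Australian \& New Zealand Journal of Statistics} 50.
\bibitem{} A. Pakes and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57.
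\bibitem{} Z. Wang, A. Chang and J. Awan (2025). Optimal debiased inference on privatized data via indirect estimation and parametric bootstrap. arXiv:2507.10746.
\bibitem{} M. Xie and P. Wang (2022). Repro samples method for finite- and large-sample inferences. arXiv:2206.06421.
\bibitem{} R. Zhao (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.
\end{thebibliography}

\end{document}
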